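# Self-normalized concentration below the variance: the price of adaptivity is the Cramér–Rao gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalized inequalities for adaptively chosen covariates pay at least the noise variance $\sigma^2$ for each unit of accumulated leverage. This is unavoidable if the covariates may depend on the past noise, but a learning algorithm sees only the responses. We show that for such designs and typical parameters the exact price is $\sigma^2-1/J$, where $J$ is the Fisher information of the noise. Under a Gaussian prior, we prove a dimension-free, time-uniform inequality with this coefficient for every noise law satisfying the Bernstein condition. We also construct a design that attains it at all parameters simultaneously.

## 1 Introduction

Confidence sets in sequential regression, bandits and adaptive control are built from self-normalized processes. For covariates $X_t$, centered noises $\epsilon_t$ and $\rho>0$, let

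$$V_t=\sum_{i\le t}X_iX_i^T,\qquad M_t=\sum_{i\le t}X_i\epsilon_i,\qquad s_t=\|(\rho I+V_t)^{-1/2}M_t\|.$$

Martinez-Taboada, Gonzalez and Ramdas (2025) control $s_t$ through the vectors $G_t=(\rho I+V_t)^{-1/2}X_t$. For homoscedastic noise, their pseudo-variance process is $\sigma^2\nu_t$, where

$$\nu_t=\sum_{i\le t}\|G_i\|^2 .$$

The design thus contributes the accumulated leverage $\nu_t$, and the noise contributes a coefficient, which they lower from the sub-Gaussian parameter to the variance. For a fixed design, $\mathbb E s_t^2$ equals $\sigma^2$ times the effective dimension $D_t=\operatorname{tr}\,V_t(\rho I+V_t)^{-1}$. This is often much smaller than $\nu_t$, so the coefficient of $\nu_t$ measures the price of adaptivity.

Is the variance the right coefficient? It is if $X_t$ may be any function of the past noise. In applications, however, $X_t$ is computed from responses $Y_i=\langle\theta,X_i\rangle+\epsilon_i$ with $\theta$ unknown. How much of the pseudo-variance can a design realize without being shown the noise? We prove that the answer is $\kappa\nu_t$, where

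$$\kappa=\sigma^2-1/J$$

is the gap in the Cramér–Rao inequality. For the three beta noises in the experiments of Martinez-Taboada et al., $\kappa$ is smaller than $\sigma^2$ by factors of 12, 247 and 1617.

**Related work.** The inequalities of Abbasi-Yadkori et al. (2011), Martinez-Taboada et al. (2025) and Janz (2026) hold for all predictable designs, so their coefficients cannot fall below $\sigma^2$. Lattimore (2023) and Hu and Simchi-Levi (2026) show that the information gain is needed in the worst case, even for Gaussian noise. On the other hand, when both the noise and the prior are Gaussian, the posterior is Gaussian under any feedback. Sternby (1977) and Srinivas et al. (2010) exploit this fact, which corresponds to the case $\kappa=0$. Appendix B gives further references and the origins of our tools.

**Main contributions and techniques.** We prove three results.

- Theorem 1 is an explicit mean-square inequality with coefficient $\kappa$. It needs only finite variance.
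- Theorem 2, the main result, is a dimension-free, time-uniform inequality with coefficient $\kappa+\eta$, for any $\eta>0$. It allows compactly supported noise and assumes nothing about the tails of the score.
- Theorem 3 gives, for every noise law, a design that attains $\kappa$ at every $\theta$.

It follows that on the unit ball of $\mathbb R^d$, the worst growth of $s_t^2$ outside a null set of parameters is exactly $(d-1)\kappa\log t$ to leading order.

The upper bounds rest on the fact that every prediction error of ridge regression decreases $s_t^2$, and Fisher information forces such errors to occur. To show this with high probability, we build a sequential code for the responses whose predictor receives occasional randomized corrections.

## 2 Preliminaries

### 2.1 Leverage and effective dimension

**Notation.** Write $\|x\|_A^2=x^TAx$ and

$$A_t=\rho I+V_t,\qquad r_t=\|X_t\|_{A_{t-1}^{-1}},\qquad g_t=\|G_t\|^2=\frac{r_t^2}{1+r_t^2},\qquad h_t=\frac{A_{t-1}^{-1}X_t}{\sqrt{1+r_t^2}}.$$

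The Sherman–Morrison formula gives

$$A_{t-1}^{-1}-A_t^{-1}=h_th_t^T,\qquad A_t^{-1}X_t=\sqrt{1-g_t}\,h_t,\qquad \|h_t\|_{A_{t-1}}^2=g_t,\qquad \rho\sum_{i\le t}\|h_i\|^2=D_t. \tag{1}$$

If $\|X_i\|\le1$, then $r_i^4\le\|A_{i-1}^{-1}X_i\|^2\le(1+1/\rho)\|h_i\|^2$. Also $g_i\le\log(1+r_i^2)\le r_i^2\le g_i+r_i^4$. For covariates in the unit ball we therefore have

$$\sum_{i\le t}r_i^4\le\frac{1+\rho}{\rho^2}D_t,\qquad \nu_t\le\log\det(I+V_t/\rho)\le\nu_t+\frac{1+\rho}{\rho^2}D_t. \tag{2}$$

### 2.2 A Bernstein inequality for predictable designs

**Fact 1** (Martinez-Taboada et al., 2025, Theorem 2). *Let $X_t$ and $\sigma_t$ be predictable. Let $e_t$ be martingale differences with $\mathbb E_{t-1}|e_t|^m\le\frac12m!B^{m-2}\sigma_t^2$ for all $m\ge2$. If $\sum_t\sigma_t^2g_t\le v$ for a constant $v$, then with probability at least $1-\delta$,*

$$\sup_t\Big\|\sum_{i\le t}e_iX_i\Big\|_{A_t^{-1}}\le\sqrt{2v\log(2/\delta)}+B\log(2/\delta).$$

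### 2.3 Fisher information

If $\epsilon$ has an absolutely continuous density $p$, its score is $\psi=-p'/p$, set to zero where $p=0$. Its Fisher information is $J=\mathbb E\psi(\epsilon)^2$. For all other laws, $J=\infty$ and $1/J=0$.

**Fact 2** (Huber, 1981, Theorem 4.2). *For every law, $1/J=\inf\{\mathbb E\phi(\epsilon)^2:\ \phi\in C_c^1(\mathbb R),\ \mathbb E\phi'(\epsilon)=1\}$.*

For centered $\epsilon$ with finite variance and $J<\infty$, we have $\mathbb E\psi(\epsilon)=0$ and $\mathbb E\,\epsilon\psi(\epsilon)=1$. Hence $\kappa=\mathbb E(\epsilon-\psi(\epsilon)/J)^2\ge0$, with equality only for Gaussian noise.

## 3 Problem statement

We observe $Y_t=\langle\theta,X_t\rangle+\epsilon_t$, with $\theta,X_t\in\mathbb R^d$.

**Assumption 1** (Response-driven design). *The noises are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. Each $X_t$ is a measurable function of $(U,Y_1,\dots,Y_{t-1})$, where $U$ is an independent random seed.*

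We call this sequence of functions a *policy*. It may depend on the noise law, but not on $\theta$.

**Assumption 2** (Bernstein condition and bounded covariates). *$\mathbb E|\epsilon_t|^m\le\frac12m!B^{m-2}\sigma^2$ for all $m\ge2$, and $\|X_t\|\le1$.*

We write $\mathbb P_\theta$ for the law at a fixed parameter. Unless indicated otherwise, $\mathbb P$ and $\mathbb E$ also average over an independent $\theta\sim\pi=N(0,\tau^2I)$, with $\tau>0$ arbitrary. Section 4.1 shows that some averaging is necessary.

The constants in Theorems 1 and 2 do not depend on $d$, so both theorems extend to kernel regression. There $X_t=k(z_t,\cdot)$ and $Y_t=f(z_t)+\epsilon_t$, where $f$ is a jointly measurable centered Gaussian process with covariance $\tau^2k$.

To see this, fix a horizon $n$ and write the $X_t$ in their Gram–Schmidt basis. This defines a policy in $\mathbb R^n$. For each fixed response sequence, the vectors $(f(z_t))_{t\le n}$ and $(\langle\theta,X_t\rangle)_{t\le n}$ have the same Gaussian law. If $J<\infty$, integrating the likelihood shows that responses and noises have the same joint law in the two models, and we may let $n\to\infty$. If $J=\infty$, our proofs do not use the prior.

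## 4 Main results

Section 4.1 identifies the quantity that separates $s_t^2$ from its pseudo-variance. We bound this quantity in expectation in Section 4.2 and with high probability in Section 4.3. Section 4.4 proves optimality.

### 4.1 Keeping the contraction

The supermartingale of Martinez-Taboada et al. discards the difference between $A_{t-1}^{-1}$ and $A_t^{-1}$. Keeping it gives a recursion that goes back to Lai and Wei (1982). If $W_t=W_{t-1}+e_tX_t$ and $a_t=\langle h_t,W_{t-1}\rangle$, then (1) yields

$$\|W_t\|^2_{A_t^{-1}}-\|W_{t-1}\|^2_{A_{t-1}^{-1}}=g_te_t^2+2\sqrt{1-g_t}\,a_te_t-a_t^2. \tag{3}$$

For $W=M$, the term $a_t$ is proportional to the noise part of the ridge prediction error at $X_t$.

A policy tailored to one parameter $\theta_0$ can choose $X_t$ orthogonal to $A_{t-1}^{-1}\sum_{i<t}(Y_i-\langle\theta_0,X_i\rangle)X_i$. Under $\mathbb P_{\theta_0}$ this gives $a_t=0$ and $s_t^2=\sum_{i\le t}g_i\epsilon_i^2$. No bound valid at every parameter can therefore improve on $\sigma^2$.

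### 4.2 A mean-square inequality

**Theorem 1** (Mean-square inequality). *Under Assumption 1, for every bounded stopping time $T$ of the filtration $\sigma(U,Y_1,\dots,Y_t)$,*

$$\mathbb E s_T^2\le\kappa\,\mathbb E\nu_T+\frac2J\Big(1+\frac1{J\rho\tau^2}\Big)\mathbb E D_T .$$

*Proof.* Replacing $X_t$ by $X_t\mathbf 1\{t\le T\}$ gives another policy, so we may take $T=n$ constant. Let $a_t=\langle h_t,M_{t-1}\rangle$. It is square integrable because $a_t^2\le s_{t-1}^2\le\sum_{i<t}\epsilon_i^2$. By (3),

$$\mathbb Es_n^2=\sigma^2\mathbb E\nu_n-\sum_{t\le n}\mathbb Ea_t^2. \tag{4}$$

This settles the case $J=\infty$. Otherwise put

$$S_t=\sum_{i\le t}\psi(\epsilon_i)X_i,\qquad b_t=\langle h_t,S_{t-1}\rangle,\qquad c_t=\langle h_t,\theta\rangle/\tau^2.$$

Applying (3) to $S$ gives $\sum_{t\le n}\mathbb Eb_t^2\le J\,\mathbb E\nu_n$.

Given $U$, the density of $(\theta,Y_1,\dots,Y_{t-1})$ is $\pi(\theta)\prod_{i<t}p(y_i-\langle\theta,X_i\rangle)$. With the responses held fixed, $X_1,\dots,X_t$ and $h_t$ do not depend on $\theta$. The logarithmic derivative of the density in $\theta$, in the direction $h_t$, is therefore $b_t-c_t$.

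Both $c_t$ and $a_t=\langle h_t,\sum_{i<t}y_iX_i-V_{t-1}\theta\rangle$ are affine in $\theta$. We integrate by parts along $h_t$. There are no boundary terms, since $p$ is bounded and $\pi$ is Gaussian. This gives

$$\mathbb E\,a_t(b_t-c_t)=\mathbb E\,h_t^TV_{t-1}h_t=\mathbb E\big[g_t-\rho\|h_t\|^2\big],\qquad \mathbb E\,c_t(b_t-c_t)=-\frac{\mathbb E\|h_t\|^2}{\tau^2}.$$

Since $(b-c)^2\le b^2-2c(b-c)$, we obtain $\mathbb E(b_t-c_t)^2\le\mathbb Eb_t^2+2\mathbb E\|h_t\|^2/\tau^2$. Now sum the inequality $a_t^2\ge2a_t(b_t-c_t)/J-(b_t-c_t)^2/J^2$ and use (1):

$$\sum_{t\le n}\mathbb Ea_t^2\ge\frac2J\,\mathbb E[\nu_n-D_n]-\frac1{J^2}\Big(J\,\mathbb E\nu_n+\frac{2\,\mathbb ED_n}{\rho\tau^2}\Big).$$

Substituting in (4) completes the proof. ∎

### 4.3 A concentration inequality

**Theorem 2** (Bernstein-type inequality with the Cramér–Rao gap). *Let Assumptions 1 and 2 hold. For every $\eta>0$ there is a constant $C$, depending only on $\eta,\rho,\tau$ and the noise law, with the following property. For every $\delta\in(0,1)$, with probability at least $1-\delta$ and simultaneously for all $t$,*

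$$s_t\le\sqrt{(\kappa+\eta)\,\nu_t}+C\sqrt{D_t}+C\log(e/\delta).$$

The proof is in Appendices A.1–A.3. The argument for Theorem 1 does not give exponential tails, because the score may have only two moments. We use a coding argument in the spirit of Rissanen (1984) instead.

The responses locate $\theta$ in a small ellipsoid, so every code for them has redundancy at least about $\nu_t/2$. A code centered at the ridge predictions should have redundancy about $\frac J2\sum_ia_i^2$. Together these give $\sum_ia_i^2\gtrsim\nu_t/J$, which is what (3) requires.

The second step is the difficult one. For bounded noise, $p$ has infinite relative entropy with respect to each of its nontrivial translates. Smoothing $p$ at scale $r_t$ repairs this for prediction errors of order $r_t$, but an adaptive design can produce far larger errors. We therefore maintain a second predictor and occasionally transmit a correction to it. A correction of $k$ units costs $O(k)$ nats and lowers its squared error norm by at least $k^2$. Large corrections thus have negligible total cost, in any dimension.

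### 4.4 Optimality

**Theorem 3** (Attainment). *For every centered noise law of finite variance and every $d\ge2$, there is a policy in the unit ball of $\mathbb R^d$ with the following properties.*

1. *The law of $(X_t,\epsilon_t)_{t\ge1}$ under $\mathbb P_\theta$ is the same for all $\theta$.*
2. *The leverages are deterministic, and $\nu_t=(d-1)\log(t/d)+O(d)$ for $t\ge d$.*
3. *$\mathbb E_\theta s_t^2/\nu_t\to\kappa$ as $t/d\to\infty$, uniformly in $d$. Under the Bernstein condition, $s_t^2/\nu_t\to\kappa$ in $L^1$.*

The policy repeats each covariate several times. Differences between the repeated responses do not involve $\theta$, and they reveal a part of the noise with variance close to $\kappa$. The policy applies the orthogonal design of Section 4.1 to this part. The proof is in Appendix A.4.

Theorems 2 and 3 determine the almost sure growth rate, as shown in Appendix A.5.

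**Corollary 1.** *Let $d\ge2$ and let Assumptions 1 and 2 hold. For Lebesgue-almost every $\theta$, $\mathbb P_\theta$-almost surely,*

$$\limsup_{t\to\infty}\frac{s_t^2}{\nu_t}\le\kappa\ \text{ on }\{\nu_t\to\infty\},\qquad\qquad \limsup_{t\to\infty}\frac{s_t^2}{\log t}\le(d-1)\kappa .$$

*The policy of Theorem 3 gives equality in both statements, for every $\theta$.*

### 4.5 Comparison to existing work

Corollary 1 of Martinez-Taboada et al. gives $s_t^2$ the envelope $2\sigma^2\nu_t\log\log\nu_t$. Lai and Wei (1982) already obtain logarithmic growth in fixed dimension. The Bennett inequality of Janz (2026) has leading term $\sigma^2\log\det(I+V_t/\rho)$, which by (2) is $\sigma^2\nu_t+O(D_t)$. For response-driven designs and typical parameters, our results lower this coefficient whenever $J<\infty$, and Theorem 3 shows that it cannot be lowered further.

Appendix D of Martinez-Taboada et al. considers the constant design, where $g_t=1/(\rho+t)$, and notes that the logarithmic growth of $\nu_t$ is spurious there. For $d=2$, the policy of Theorem 3 has exactly the same leverages. A fraction $\kappa/\sigma^2$ of that logarithm is therefore necessary, at every parameter, for bounds that see the design only through $(\|G_t\|)$. By contrast, the design of Hu and Simchi-Levi (2026) computes residuals at one specified regression function.

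## 5 Applications to online linear regression

### 5.1 Confidence ellipsoids

The ridge estimator $\hat\theta_t=A_t^{-1}\sum_{i\le t}Y_iX_i$ satisfies $A_t(\hat\theta_t-\theta)=M_t-\rho\theta$. Hence $\|\hat\theta_t-\theta\|_{A_t}$ differs from $s_t$ by at most $\sqrt\rho\,\|\theta\|$. Also $\|\theta\|\le\tau(\sqrt d+\sqrt{2\log(1/\delta)})$ with probability at least $1-\delta$. Theorems 2 and 3 then give the following.

**Corollary 2.** *In the setting of Theorem 2, with a larger $C$, with probability at least $1-\delta$ and for all $t$,*

$$\|\hat\theta_t-\theta\|_{A_t}\le\sqrt{(\kappa+\eta)\nu_t}+C\sqrt d+C\log(e/\delta).$$

*For $d\ge2$, the statement fails if $\kappa+\eta$ is replaced by any number in $[0,\kappa)$.*

The estimator and the shape of the ellipsoid are the usual ones. Only the radius changes, so it can be used directly in optimistic bandit algorithms.

### 5.2 Examples

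The $(a,a)$-beta law rescaled to $(-1,1)$ has $\sigma^2=1/(2a+1)$. For $a>2$ it has $J=(a-1)(2a-1)/(a-2)$, so $\kappa/\sigma^2=3/((a-1)(2a-1))$.

| Noise | uniform | Laplace | logistic | beta(5,5) | beta(20,20) | beta(50,50) | Gaussian |
|---|---|---|---|---|---|---|---|
| $\kappa/\sigma^2$ | $1$ | $1/2$ | $0.088$ | $1/12$ | $1/247$ | $1/1617$ | $0$ |

## 6 Conclusion

At typical parameters, a design that sees only the responses can realize the fraction $1-1/(J\sigma^2)$ of the pseudo-variance, and no more. Two questions remain open. The first is to find explicit constants in Theorem 2 for standard noise families. The second is to identify the exact replacement for $\sum_i\sigma_i^2\|G_i\|^2$ when the noise law varies with the covariate.

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Akhavan, A., Shidani, A., Ayoub, A., and Janz, D. (2025). A dimension-free Bernstein-type inequality for self-normalised martingales. arXiv:2507.20982.
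- Barron, A. (1985). *Logically Smooth Density Estimation*. PhD thesis, Stanford University.
- Chugg, B. and Ramdas, A. (2025). A variational approach to dimension-free self-normalized concentration. arXiv:2508.06483.
- Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.
- Hu, H. and Simchi-Levi, D. (2026). Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772.
- Huber, P. (1981). *Robust Statistics*. Wiley.
- Janz, D. (2026). Self-normalised Bennett inequalities for Hilbert-valued martingales. arXiv:2608.15874.
- Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L., and Wainwright, M. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.
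- Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.
- Martinez-Taboada, D., Gonzalez, T., and Ramdas, A. (2025). Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity. arXiv:2511.03606.
- Metelli, A. M., Drago, S., and Mussi, M. (2025). Generalized kernelized bandits: a novel self-normalized Bernstein-like dimension-free inequality and regret bounds. arXiv:2508.01681.
- Port, S. and Stone, C. (1974). Fisher information and the Pitman estimator of a location parameter. *Ann. Statist.* 2.
- Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30.
- Rootzén, H. and Sternby, J. (1984). Consistency in least squares estimation: a Bayesian approach. *Automatica* 20.
- Srinivas, N., Krause, A., Kakade, S., and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
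- Sternby, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* 22.

## A Proofs

Throughout, $L=\log(e/\delta)$. The constant $C$ may change from line to line and has the dependence allowed in Theorem 2. The constant $C_0$ may also change, and depends only on $\sigma$ and $J$.

### A.1 Two scalar lemmas

**Lemma 1.** *Let the noise satisfy the Bernstein condition. Let $g_t\in[0,1]$ and $a_t$ be predictable for a filtration in which $\epsilon_t$ is adapted and independent of the past. Suppose $\sum_{t\le n}g_t\le N$ for a constant $N\ge1$, and let $\eta\in(0,1)$. With probability at least $1-\delta$,*

$$\sum_{t\le n}\big(g_t\epsilon_t^2+2a_t\epsilon_t-\eta a_t^2\big)\le\sigma^2\sum_{t\le n}g_t+\eta N+CL^2 .$$

*Proof.* Fix $c\in(0,1]$ with $c_1=\mathbb E(1+\epsilon^4)e^{c|\epsilon|}<\infty$. Let $b=C'\log(eN/\delta)$ with $C'\ge1$ large. Then

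$$\mathbb P_{t-1}(g_t\epsilon_t^2>b^2)\le g_t\,\mathbb E\big[\epsilon^2\mathbf 1\{|\epsilon|>b\}\big]\le c_1g_te^{-cb}.$$

So, outside an event of probability $\delta/3$, every $g_t\epsilon_t^2$ equals $\xi_t=\min(g_t\epsilon_t^2,b^2)$.

Since $\xi_t\le b|\epsilon_t|$, the choice $\lambda=c/b$ gives $\mathbb E_{t-1}e^{\lambda\xi_t}\le1+\lambda\sigma^2g_t+c_1\lambda^2g_t$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\sum\xi_t\le\sigma^2\sum g_t+c_1\lambda N+\lambda^{-1}\log(3/\delta).$$

For large $C'$, the last two terms sum to at most $\eta N/2+C(L^2+\log^2N)\le\eta N+CL^2$.

For the linear term, fix an integer $j\ge0$ and stop just before $\sum a_t^2$ exceeds $4^j$. With $\lambda=c2^{-j}$, the stopped increments satisfy $\mathbb E_{t-1}e^{\lambda a_t\epsilon_t}\le1+c_1\lambda^2a_t^2$. Outside an event of probability $2^{-j}\delta/6$, the condition $\sum_{t\le n}a_t^2\le4^j$ therefore implies

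$$2\sum_{t\le n}a_t\epsilon_t\le C2^j(L+j)\le\eta4^{j-1}+CL^2.$$

Take a union bound over $j$. The smallest $j$ meeting the condition has $4^{j-1}\le1+\sum a_t^2$, and the lemma follows. ∎

Let $k_r(v)=e^{-|v|/r}/(2r)$ and $p_r=p*k_r$.

**Lemma 2.** *Let $J<\infty$ and $\eta\in(0,1]$, and put $R(r,x)=\mathbb E\big[(p(\epsilon)/p_r(\epsilon-rx))^\eta\big]$. Then*

$$R(r,x)\le1+\eta Jr^2e^{4|x|},\qquad\qquad\lim_{r\downarrow0}\frac{R(r,x)-1}{r^2}=\frac{\eta(1+\eta)}2Jx^2,$$

*and the limit is uniform for $x$ in compact sets.*

*Proof.* Put $\ell(y)=p(y+rx)/p_r(y)$ and $\Psi(\ell)=\ell^{1+\eta}-1-(1+\eta)(\ell-1)$. Then $R-1=\int p_r\Psi(\ell)$. Convexity of $\ell^{1+\eta}$ and the bound $\ell^\eta\le1+\eta(\ell-1)$ give $0\le\Psi(\ell)\le\eta(\ell-1)^2$.

Let $m=|p'|*k_r$. By Fubini's theorem,

$$p(y)-p_r(y)=r\int p'(y-v)\operatorname{sign}(v)k_r(v)\,dv,$$

so $|p-p_r|\le rm$. Moreover $|p_r'|\le m$ and $m(y+v)\le e^{|v|/r}m(y)$. Hence

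$$|p(y+rx)-p_r(y)|\le r(1+|x|)e^{|x|}m(y)\le re^{2|x|}m(y).$$

By Cauchy–Schwarz, $m^2\le p_rj_r$, where $j_r=(\psi^2p)*k_r$. Thus

$$0\le r^{-2}p_r\Psi(\ell)\le\eta e^{4|x|}j_r. \tag{5}$$

Integrating (5) proves the first claim.

Now let $r\to0$ and $x\to x_0$ along sequences. Where $p$ is positive and differentiable, the symmetry of $k_r$ and the boundedness of $p$ give $p_r=p+o(r)$. At such points $(\ell-1)/r\to-x_0\psi$, and

$$r^{-2}p_r\Psi(\ell)\to\tfrac12\eta(1+\eta)x_0^2\,\psi^2p .$$

We have $j_r\to\psi^2p$ almost everywhere and in $L^1$. By (5), the displayed limit therefore also holds almost everywhere on $\{p=0\}$. The generalized dominated convergence theorem finishes the proof. ∎

### A.2 A bound for a fixed leverage budget

**Proposition 1.** *Let Assumptions 1 and 2 hold. Let $\eta$ be sufficiently small in terms of $\sigma$ and $J$, and suppose $2\rho\tau^2\le\eta^2$. If $\nu_n\le N$ for a constant $N\ge1$, then with probability at least $1-7\delta$,*

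$$s_n^2\le\kappa\nu_n+C_0\eta N+C(D_n+L^2).$$

*Proof.* If $J=\infty$, apply (3) and Lemma 1. Assume from now on that $J<\infty$.

**Step 1: the code.** Rounds with $X_t=0$ receive no correction and are coded with $p$ itself. They contribute nothing below, so we omit them.

Let $K$ be a large integer depending on $\eta,\rho,J$. We define integer corrections $\omega_t$ recursively. They are used only in the proof, and the policy does not see them. Put

$$\tilde\theta_t=A_t^{-1}\sum_{i\le t}\Big(Y_i-\frac{\omega_i}{r_i}\Big)X_i,\qquad u_t=\frac{\langle\hat\theta_{t-1}-\theta,X_t\rangle}{r_t},\qquad\tilde u_t=\frac{\langle\tilde\theta_{t-1}-\theta,X_t\rangle}{r_t}.$$

Given $U$, $\theta$ and the past, draw $\omega_t$ independently of $\epsilon_t$ as follows.

- If $|\tilde u_t|<K$, set $\omega_t=0$.
- Otherwise let $k=\lfloor|\tilde u_t|\rfloor$. Set $\omega_t=k\operatorname{sign}(\tilde u_t)$ with probability $\alpha_t=\min(1,g_te^{20k})$, and $\omega_t=0$ with the remaining probability.

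Denote this conditional law by $P_t$. Call a quantity *observable* if it is a function of $U$, the responses and the corrections. The difference $u_t-\tilde u_t$ is observable before round $t$. So is the prediction

$$\hat Y_t=\begin{cases}\langle\hat\theta_{t-1},X_t\rangle&\text{if }|u_t-\tilde u_t|\le2K,\\ \langle\tilde\theta_{t-1},X_t\rangle&\text{otherwise.}\end{cases}$$

Its normalized error $x_t=(\hat Y_t-\langle\theta,X_t\rangle)/r_t$ satisfies

$$|x_t|\le|\tilde u_t|+2K,\qquad\text{and}\qquad|x_t|\le|u_t|\ \text{ if }|\tilde u_t|<K. \tag{6}$$

We code $\omega_t$ with the law $Q_t$ that gives mass $g_te^{-|j|}$ to each integer $|j|\ge K$ and the remaining mass to $0$. For large $K$, we have $Q_t(0)\ge e^{-\eta g_t}$. We code $Y_t$ with the density $p_{r_t}(\cdot-\hat Y_t)$. The redundancy of round $t$ is

$$\iota_t=\log\frac{P_t(\omega_t)}{Q_t(\omega_t)}+\log\frac{p(\epsilon_t)}{p_{r_t}(\epsilon_t-r_tx_t)}.$$

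Finally, put

$$\Lambda=L+\sum_{t\le n}\iota_t,\qquad\mathcal A=\sum_{t\le n}g_tu_t^2,\qquad\Omega=\sum_{t\le n}\omega_t^2 .$$

**Step 2: an upper bound on the redundancy.** Let $\mathbb E_{t-1}$ condition on $U$, $\theta$ and the first $t-1$ rounds. We claim that

$$\mathbb E_{t-1}\,e^{\eta(\iota_t-\eta\omega_t^2)}\le\exp\Big(\eta\Big[\tfrac{1+\eta}2Jg_tu_t^2+2\eta g_t+Cr_t^4\Big]\Big). \tag{7}$$

By independence, the left side is the product of $R(r_t,x_t)$ and a factor coming from $\omega_t$.

Suppose first that $|\tilde u_t|<K$. The factor from $\omega_t$ is $Q_t(0)^{-\eta}\le e^{\eta^2g_t}$, and $|x_t|\le3K$. Use the limit in Lemma 2 for $r_t$ below a fixed threshold, and its first bound above that threshold. Together with $r_t^2\le g_t+r_t^4$, this gives

$$R(r_t,x_t)\le1+\eta\Big[\tfrac{1+\eta}2Jg_tx_t^2+\eta g_t+Cr_t^4\Big].$$

Since $|x_t|\le|u_t|$, (7) follows.

Suppose next that $k=\lfloor|\tilde u_t|\rfloor\ge K$. Then $|x_t|\le4k$ by (6), and $r_t^2\le(1+1/\rho)g_t$. For large $K$, Lemma 2 gives $R(r_t,x_t)\le1+g_te^{17k}$. Since $\alpha_t/Q_t(\pm k)\le e^{21k}$, the factor from $\omega_t$ is at most

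$$e^{\eta^2g_t}\big(1-\alpha_t+\alpha_te^{21\eta k-\eta^2k^2}\big)\le e^{\eta^2g_t}\big(1-\alpha_t+\alpha_te^{-18k}\big),$$

again for large $K$. It remains to check that $(1+g_te^{17k})(1-\alpha_t+\alpha_te^{-18k})\le1$. If $\alpha_t<1$, the product is at most $(1+\alpha_t/2)(1-\alpha_t/2)$. If $\alpha_t=1$, it is at most $(1+e^{17k})e^{-18k}$. Both are at most one, which proves (7).

By (7), Markov's inequality and (2), with probability at least $1-\delta$,

$$\Lambda\le\tfrac{1+\eta}2J\mathcal A+\eta\Omega+2\eta N+C(D_n+L). \tag{8}$$

**Step 3: lower bounds on the redundancy.** Let $F:\mathbb R^d\to\mathbb R$ be an observable random function with $\int e^F\,d\pi\le1$. Multiplying by $\exp(-\sum_t\iota_t)$ replaces the conditional density of $(\omega_t,Y_t)_{t\le n}$ given $(U,\theta)$, on its support, by

$$\prod_{t\le n}Q_t(\omega_t)\,p_{r_t}(y_t-\hat Y_t).$$

This is a probability density that does not involve $\theta$. Integrating over $\theta$ first gives $\mathbb E\exp(F(\theta)-\sum_t\iota_t)\le1$. Hence $F(\theta)\le\Lambda$ with probability at least $1-\delta$. We use this four times.

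First take $F(\vartheta)=(2\langle v,\vartheta\rangle-\|v\|^2)/(2\tau^2)$ with $v=0$, $v=\eta\hat\theta_n$ and $v=\tilde\theta_n$. Since $2\rho\tau^2\le\eta^2$, we get

$$\Lambda\ge0,\qquad 2\rho\langle\hat\theta_n,\theta\rangle\le\eta\rho\|\hat\theta_n\|^2+\eta\Lambda,\qquad2\rho\langle\tilde\theta_n,\theta\rangle\le\rho\|\tilde\theta_n\|^2+\Lambda. \tag{9}$$

Then take

$$F(\vartheta)=\tfrac12\log\det(I+\eta\tau^2V_n^2A_n^{-1})-\tfrac\eta2\Big\|\sum_{t\le n}Y_tX_t-V_n\vartheta\Big\|^2_{A_n^{-1}} .$$

A Gaussian integration shows that $\int e^F\,d\pi\le1$. At $\vartheta=\theta$ the norm equals $s_n$. Considering $\lambda\le\rho$ and $\lambda>\rho$ separately gives

$$\log\Big(1+\frac\lambda\rho\Big)-\log\Big(1+\frac{\eta\tau^2\lambda^2}{\lambda+\rho}\Big)\le\frac{C\lambda}{\lambda+\rho}\qquad(\lambda\ge0).$$

Summing over the eigenvalues of $V_n$ and using (2), we obtain

$$2\Lambda\ge\nu_n-\eta s_n^2-CD_n. \tag{10}$$

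**Step 4: the two error norms.** Let $\Xi=\sigma^2\nu_n+\eta N+CL^2$. Apply (3) to $W_t=A_t(\hat\theta_t-\theta)=M_t-\rho\theta$, for which $a_t=\sqrt{g_t}\,u_t$. Lemma 1, with coefficients $\sqrt{1-g_t}\,a_t$, shows that with probability at least $1-\delta$,

$$\|\hat\theta_n-\theta\|_{A_n}^2-\rho\|\theta\|^2+(1-\eta)\mathcal A\le\Xi.$$

The first two terms sum to $\|\hat\theta_n-\theta\|^2_{V_n}+\rho\|\hat\theta_n\|^2-2\rho\langle\hat\theta_n,\theta\rangle$. Since $M_n=V_n(\hat\theta_n-\theta)+\rho\hat\theta_n$, Cauchy–Schwarz gives $s_n^2\le\|\hat\theta_n-\theta\|^2_{V_n}+\rho\|\hat\theta_n\|^2$. With (9), this yields

$$(1-\eta)(s_n^2+\mathcal A)\le\Xi+\eta\Lambda. \tag{11}$$

The process $\tilde W_t=A_t(\tilde\theta_t-\theta)$ moves in two stages. Subtracting $\omega_tX_t/r_t$ changes its squared $A_{t-1}^{-1}$-norm by $\omega_t^2-2\omega_t\tilde u_t\le-\omega_t^2$. Adding $\epsilon_tX_t$ and passing to $A_t$ is then governed by (3), with a coefficient that is determined before $\epsilon_t$ is drawn. By Lemma 1, with probability at least $1-\delta$,

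$$\|\tilde\theta_n-\theta\|^2_{A_n}-\rho\|\theta\|^2+\Omega\le\Xi.$$

By (9), the first two terms sum to at least $-\Lambda$. Hence

$$\Omega\le\Xi+\Lambda. \tag{12}$$

**Step 5: conclusion.** The seven events above hold together with probability at least $1-7\delta$. Insert the bounds (11) and (12) on $\mathcal A$ and $\Omega$ into (8). The coefficient of $\Lambda$ on the right is at most $C_0\eta\le1/2$, so it can be absorbed. It follows that each of $\Lambda$, $\mathcal A$, $\Omega$ and $s_n^2$ is at most $C_0N+C(D_n+L^2)$.

Up to errors of at most $C_0\eta N+C(D_n+L^2)$, inequalities (11), (8) and (10) now read

$$s_n^2+\mathcal A\le\sigma^2\nu_n,\qquad J\mathcal A\ge2\Lambda,\qquad2\Lambda\ge\nu_n.$$

Combining them proves the proposition. ∎

### A.3 Proof of Theorem 2

We may take $\eta$ small. We may also decrease $\rho$ to any fixed $\rho'<\rho$. Indeed, with the regularizer shown explicitly, $s_t(\rho)\le s_t(\rho')$ and $D_t(\rho')\le(\rho/\rho')D_t(\rho)$. By (2),

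$$\nu_t(\rho')\le\log\det(I+V_t/\rho')\le\log\det(I+V_t/\rho)+\frac\rho{\rho'}D_t(\rho)\le\nu_t(\rho)+CD_t(\rho).$$

So assume that $2\rho\tau^2\le\eta^2$.

Let $T_0=0$ and $T_N=\inf\{t:\nu_{t+1}>N\}$ for integers $N\ge1$. These are stopping times of the observed data. Put $\delta_N=\delta/(16(N+1)^2)$. Apply Proposition 1 to the policy stopped at $T_N$, and let $n\to\infty$. Outside an event of probability $7\delta_N$, if $T_N<\infty$ then

$$s_{T_N}^2\le(\kappa+C_0\eta)N+C\big(D_{T_N}+\log^2(e/\delta_N)\big).$$

The leverages on $(T_N,T_{N+1}]$ sum to at most 2. Apply Fact 1 to $e_t=\epsilon_t\mathbf 1\{T_N<t\le T_{N+1}\}$. Outside an event of probability $\delta_N$,

$$\sup_{T_N<t\le T_{N+1}}\|M_t-M_{T_N}\|_{A_t^{-1}}\le C\log(e/\delta_N).$$

The total failure probability is $\sum_{N\ge0}8\delta_N\le\delta$.

Every $t\ge1$ lies in some interval $(T_N,T_{N+1}]$. For that $N$ we have $N\le\nu_t$, $D_{T_N}\le D_t$ and $s_t\le s_{T_N}+\|M_t-M_{T_N}\|_{A_t^{-1}}$. Therefore

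$$s_t\le\sqrt{(\kappa+C_0\eta)\nu_t}+C\sqrt{D_t}+CL+C\log(1+\nu_t).$$

The last term is at most $\eta\sqrt{\nu_t}+C$. Since $\eta$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 3

**The visible part of the noise.** Let $\bar\epsilon$ be the mean of $\epsilon_1,\dots,\epsilon_k$, and define

$$\xi=\sqrt k\,\mathbb E\big[\bar\epsilon\mid(\epsilon_i-\epsilon_1)_{i\le k}\big],\qquad\kappa_k=\mathbb E\xi^2.$$

We claim that $\liminf_k\kappa_k\ge\kappa$. This is part of the theorem of Port and Stone (1974) on the Pitman estimator, and we include a short proof.

Take $\phi$ as in Fact 2. The statistic $Z=\mathbb E\phi(\epsilon)-k^{-1}\sum_i\phi(\epsilon_i-\bar\epsilon)$ is a function of the differences. By the mean value theorem,

$$\bar\epsilon-Z=\frac1k\sum_i\big(\phi(\epsilon_i)-\mathbb E\phi(\epsilon)\big)+\bar\epsilon\,\Delta_k,$$

where $\Delta_k$ is bounded and tends to zero in probability. The variables $k\bar\epsilon^2$ are uniformly integrable. Hence

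$$\sigma^2-\kappa_k\le k\,\mathbb E(\bar\epsilon-Z)^2\to\operatorname{Var}\phi(\epsilon).$$

Fact 2 now gives the claim.

**The policy.** Let $m=d-1$. Divide time into blocks, where block $j$ has length $k_j=\lceil j/m\rceil$ and ends at time $n_j$, with $n_0=0$. A single covariate $x_j$ is used throughout block $j$. Differences of responses within the block then equal differences of noises, so the policy can compute the variable $\xi_j$ of that block. Put

$$W_j=\sum_{i\le j}\xi_i\sqrt{k_i}\,x_i.$$

Consider the plane spanned by two eigenvectors of $A_{n_{j-1}}$ with the smallest eigenvalues. Choose $x_j$ measurably in this plane so that

$$x_j^TA_{n_{j-1}}^{-1}W_{j-1}=0,\qquad x_j^TA_{n_{j-1}}^{-1}x_j=\frac1{\rho+n_{j-1}/m}. \tag{13}$$

The design is a function of noise differences alone, which proves the first property.

By Bernoulli's inequality,

$$\frac{\det A_{n_j}}{\det A_{n_{j-1}}}=1+\frac{k_j}{\rho+n_{j-1}/m}\le\Big(\frac{\rho+n_j/m}{\rho+n_{j-1}/m}\Big)^m.$$

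Thus $\det A_{n_j}\le\rho(\rho+n_j/m)^m$. All eigenvalues of $A_{n_j}$ are at least $\rho$, so the second smallest is at most $\rho+n_j/m$. With (13), this shows that every covariate lies in the unit ball.

**The leverages.** The $i$-th round of block $j$ has leverage $1/(\rho+n_{j-1}/m+i)$. The whole block, viewed as the single covariate $\sqrt{k_j}\,x_j$, has leverage

$$\gamma_j=\frac{k_j}{\rho+n_{j-1}/m+k_j}.$$

We have $|n_{j-1}/m-k_j^2/2|\le k_j/2$. Hence both $\gamma_j$ and $\nu_{n_j}-\nu_{n_{j-1}}$ equal $2/k_j+O(k_j^{-2})$, with constants depending only on $\rho$. Each length occurs $m$ times. For $t\ge d$ in block $j$, both $\nu_t$ and $\sum_{i\le j}\gamma_i$ therefore equal $m\log(t/d)+O(d)$. This proves the second property.

**The growth of $s_t^2$.** Apply (3) to the block sequence. By (13) the terms $a_j$ vanish, so

$$\|W_j\|^2_{A_{n_j}^{-1}}=\sum_{i\le j}\gamma_i\xi_i^2.$$

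Given the differences within all blocks, the design is fixed and $M_{n_j}$ has conditional mean $W_j$. Jensen's inequality gives $\mathbb E_\theta s_{n_j}^2\ge\sum_{i\le j}\gamma_i\kappa_{k_i}$. For $t$ in block $j$, (3) gives $\mathbb E_\theta s_t^2\ge\mathbb E_\theta s_{n_j}^2-\sigma^2(\nu_{n_j}-\nu_t)$, and the subtracted term is $O(1)$. Hence $\liminf\mathbb E_\theta s_t^2/\nu_t\ge\kappa$ as $t/d\to\infty$.

By the first property, Theorems 1 and 2 apply to this policy under every $\mathbb P_\theta$. Since $D_t\le d=o(\nu_t)$, Theorem 1 gives the matching upper limit. Under the Bernstein condition, integrating the tail bound of Theorem 2 gives $\mathbb E_\theta(s_t^2/\nu_t-\kappa)_+\to0$. Together with convergence of the means, this proves convergence in $L^1$. ∎

### A.5 Proof of Corollary 1

The prior is equivalent to Lebesgue measure, so it suffices to prove the upper bounds $\mathbb P$-almost surely. The first follows from Theorem 2 and $D_t\le d$, on letting $\delta,\eta\downarrow0$.

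For the second, fix $\eta$ and let $\mu_j=2^j\eta\rho$ for $j\ge0$. Theorem 2 holds for all the regularizers $\mu_j$ with one constant $C$. To see this, rescale the covariates by $2^{-j/2}$ and the parameter by $2^{j/2}$, which turns $\mu_j$ into $\mu_0$. The rescaled parameter has the law of a sum of independent vectors with laws $N(0,\tau^2I)$ and $N(0,(2^j-1)\tau^2I)$. Include the second vector in the seed and subtract its contribution from the responses. The result is a policy under the original prior.

Take a union bound over $j$ with failure probabilities $\delta/(2(j+1)^2)$. At time $t$, choose $j$ with $\mu_j\le\eta\lambda_{\min}(A_t)<2\mu_j$. Then $j=O(\log t)$, $s_t^2(\rho)\le(1+\eta)s_t^2(\mu_j)$, and

$$\nu_t(\mu_j)\le\log\det(I+V_t/\mu_j)\le(d-1)\log\Big(1+\frac t{\eta\rho}\Big)+\log\Big(1+\frac2\eta\Big).$$

With probability at least $1-\delta$, we conclude that $\limsup_t s_t^2/\log t\le(1+\eta)(\kappa+\eta)(d-1)$. Now let $\delta,\eta\downarrow0$.

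For the policy of Theorem 3, convergence in $L^1$ gives $s_t^2/\nu_t\to\kappa$ almost surely along a subsequence. Since $\nu_t\sim(d-1)\log t$ and the law does not depend on $\theta$, both bounds are equalities at every parameter. ∎

## B Extended related work

**Inequalities for predictable designs.** Other bounds beyond sub-Gaussian noise are due to Akhavan et al. (2025), Metelli et al. (2025) and Chugg and Ramdas (2025). Regularizing at a multiple of the smallest eigenvalue, as in Appendix A.5, follows Janz (2026). Designs that accumulate noise in a poorly explored direction appear in Lai and Wei (1982), Khamaru et al. (2021) and Lattimore (2023). Theorem 3 drives this mechanism with ancillary statistics.

**Statements for almost every parameter.** Sternby (1977) and Rootzén and Sternby (1984) study least squares under feedback through a Gaussian prior, assuming Gaussian noise. Rissanen (1984) bounds code lengths from below for almost every parameter, and deduces lower bounds on prediction errors in Gaussian ARMA models.

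**Tools.** The integration by parts in Theorem 1 is the one behind the van Trees inequality (Gill and Levit, 1995). Step 3 of Proposition 1 is a form of the no-hypercompression inequality (Barron, 1985). The accounting of corrections in Step 4 follows the classical mistake bound for the perceptron.

## C Limitations

Our upper bounds hold under a prior or for almost every parameter. Section 4.1 shows that they cannot hold at every parameter, so they do not replace worst-case confidence sets. They also require i.i.d. noise, and using them requires an upper bound on $\sigma^2-1/J$.

The constant in Theorem 2 depends on the rate of convergence in Lemma 2 and is not explicit. The table in Section 5.2 therefore compares leading coefficients, not finite-sample radii.

Finally, the coefficient of $\nu_t$ determines the leading term only when $D_t=o(\nu_t)$. This holds in fixed dimension whenever $\nu_t\to\infty$, and for Gram eigenvalues of order $te^{-cj}$. For Gram eigenvalues of order $tj^{-\beta}$, the quantities $D_t$ and $\nu_t$ are comparable, and we do not determine the exact constant.
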